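# Generic Systems on $\mathbb R^n$ with Four Measured Coordinates Have Contracting Observers of Dimension $n$ on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth systems on $\mathbb R^n$ whose output consists of $p<n$ of the state coordinates. We ask which of them have a time-invariant observer that evolves in the same $\mathbb R^n$ and contracts a Riemannian distance. We prove that, if $p\ge4$, then for every compact set and every prescribed rate an open and dense set of vector fields has such an observer. The plant has to remain in the compact set, the estimate may start anywhere, and the metric is complete and flat. The number four does not depend on $n$. In contrast, for $n=p+1$, we exhibit a nonempty open set of vector fields for which no metric satisfies both sufficient conditions of Sanfelice and Praly, differential detectability and geodesic monotonicity. For $p\ge5$ we also obtain, for generic systems and on compact sets, the nonlinear Heymann lemma these authors asked for. The results concern existence and give no bound on the gains.

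## I. Introduction

### A. Background

Consider a smooth system
$$\dot x=f(x),\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. In [1]–[3], Sanfelice and Praly study observers $\dot{\hat x}=F(\hat x,y)$ subject to four requirements:

1. the estimate $\hat x\in\mathbb R^n$ is the whole state of the observer;
2. the set $\{\hat x=x\}$ is forward invariant;
3. a Riemannian distance between $\hat x$ and $x$ decreases;
4. the gain margin is infinite, that is, the correction $F(\hat x,y)-f(\hat x)$ never works against this decrease.

Their design needs a Riemannian metric $P$ with two properties, for which we keep their labels.

- **A2** (differential detectability). $\mathcal L_fP\le\rho\,dh\otimes dh-qP$ for some continuous function $\rho\ge0$ and some $q>0$.
- **A3** (geodesic monotonicity). There is a function $\wp(y,y')\ge0$ that vanishes on the diagonal and has positive definite Hessian in $y$ there. Along any minimizing geodesic $\gamma$ whose end points have different outputs, $s\mapsto\wp(h(\gamma(s)),h(\gamma(0)))$ has positive derivative at interior points.

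For corrections of gradient type, A3 is equivalent to requirement 4. It also forces the level sets of $h$ to be totally geodesic [3, Sections III-A and III-C].

Other observers of dimension at most $n$ also rest on structure. Linearization up to output injection requires integrability conditions [4]. The design of [5] is local near an equilibrium. Designs based on contraction analysis [6] start from a suitable metric or change of coordinates, which can be sought by convex optimization [7] but is not known to exist in general.

Results for generic systems use a larger state space. High-gain observers work with $2n+1$ output derivatives [8], [9], and Kazantzis–Kravaris/Luenberger observers use a comparable number of filters [10], [11]. The nonlinear contracting filters of [12], [13] likewise rely on an injective map into the filter space, rather than on a diffeomorphism. The method of [14] returns to the original coordinates but keeps additional states.

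### B. Motivation

The conclusion of [3] leaves open how to meet A2 and A3 together, and questions how far contraction can go as a tool for observer design. This suggests two questions.

- (Q1) *Are the systems for which requirements 1–3 can be met exceptional or typical?*
- (Q2) *Does a typical system have a metric satisfying both A2 and A3?*

Throughout, the output is part of the state:
$$x=(y,z)\in\mathbb R^p\times\mathbb R^m,\qquad h(x)=y,\qquad m=n-p\ge1 .$$
Function spaces carry the topologies of uniform convergence on compact sets, and $\operatorname{sym}A=\frac12(A+A^\top)$. Our main result concerns (Q1).

**Theorem I.1.** *Let $p\ge4$, let $\mathcal C\subset\mathbb R^n$ be compact, and let $\lambda>0$. There is a $C^1$-open and $C^\infty$-dense set $\mathcal U$ of smooth vector fields with the following property. For each $f\in\mathcal U$ there are a smooth diffeomorphism $\Phi$ of $\mathbb R^n$ and a smooth map $G:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ such that*
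$$L_f\Phi(x)=G(\Phi(x),h(x))\qquad\forall x\in\mathcal C,\tag{2}$$
$$\operatorname{sym}\frac{\partial G}{\partial\bar x}(\bar x,y)\le-\lambda I\qquad\forall(\bar x,y)\in\mathbb R^n\times\mathbb R^p.\tag{3}$$
*Moreover, $\Phi_i(x)=y_i$ for $5\le i\le p$.*

Thus, in suitable coordinates, the system is a Euclidean contraction up to output injection. Put
$$F(\hat x,y)=D\Phi(\hat x)^{-1}G(\Phi(\hat x),y),\qquad P=D\Phi^\top D\Phi .\tag{4}$$
The metric $P$ is complete and flat, with distance $d(\hat x,x)=|\Phi(\hat x)-\Phi(x)|$.

**Corollary I.2.** *Let $p\ge4$ and $f\in\mathcal U$. For every $\hat x(0)\in\mathbb R^n$, the solution of $\dot{\hat x}=F(\hat x,y)$ exists and satisfies*
$$d(\hat x(t),x(t))\le e^{-\lambda t}\,d(\hat x(0),x(0))$$
*as long as the solution $x$ of (1) has stayed in $\mathcal C$. For $f$ in a residual set, such an observer exists for every compact $\mathcal C$ and every $\lambda>0$.*

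*Proof.* By (3), any two solutions of $\dot{\bar x}=G(\bar x,y(t))$ approach each other at rate $\lambda$. By (2), $\Phi(x(t))$ is one of them, which also excludes finite escape. For the last claim, intersect the sets $\mathcal U$ over integer rates and balls of integer radius. ∎

Further outputs can be ignored, so Corollary I.2 applies to any $h$ with four components that belong to a global coordinate system.

### C. Contributions

1. In Section III we consider the set where $y_1$ and $y_2$ are both at rest. We show that, after a small perturbation of $f$, the unmeasured dynamics can be made linear and stable there, up to output injection.
2. In Section IV we use $y_1$ and $y_2$ as clocks away from that set. The observer computes functions of the output derivatives one at a time, and stores each in its tracking error for $(y_3,y_4)$. No additional state is needed, and Theorem I.1 follows.
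3. In Section V-A we deduce a generic Heymann lemma on compact sets for $p\ge5$.
4. In Section V-B we answer (Q2) in the negative when $n=p+1$. For $p\ge4$, this gives a nonempty open set of systems that are covered by Theorem I.1 and not by A2 and A3.

Several tools come from elsewhere. The step at the equilibria is the construction of [5]. The remainder of Section III is in the spirit of Gromov's h-principle [15] and of the compression theorem [16], although neither is invoked. Section IV uses the near-identity transformations of averaging theory [17] and approximation by ridge functions [18]. Evaluating ridge functions one after another is familiar from narrow neural networks [19], and computing in memory that is already occupied is the idea of catalytic computation [20].

## II. Preliminaries and Notation

Smooth means $C^\infty$, and "near $S$" means on an open neighborhood of $S$. For a vector field $X$ we also write $Xa$ for $L_Xa$. We fix a closed ball $B$ containing $\mathcal C$ in its interior, and set
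$$y_A=(y_1,y_2),\qquad\eta=(y_3,\dots,y_p).$$

To *perturb* is to make a change that can be taken arbitrarily small in $C^\infty$. We perturb $f$ finitely many times, each time so little that the open conditions already obtained persist.

We use four standard facts. See [21] for F2 and F3, and [8, Theorem 3] and [9] for F4.

- **F1.** If $\sup|\partial_v\Delta|<1$, then $(u,v)\mapsto(u,v+\Delta(u,v))$ is a diffeomorphism of Euclidean space.
- **F2** (Thom). Let $Z$ be a smooth vector field on $\mathbb R^n$. For a residual set of smooth functions $a$, the $n+1$ functions $a,Za,\dots,Z^na$ have no common zero where $Z\ne0$.
- **F3** (Whitney). Let $\Gamma\subset\mathbb R^n$ be a one-dimensional submanifold, $S\subset\Gamma$ compact, $E\subset S$ finite, and $p\ge3$. Suppose $h|_\Gamma$ is injective on $E$ and immersive at the points of $E$. Then $h$ can be perturbed, within a fixed compact set disjoint from $E$, so that $h|_\Gamma$ is an injective immersion on $S$.
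- **F4** (Takens). For a generic vector field $f$ and function $g$ on a compact $n$-manifold, $(g,L_fg,\dots,L_f^{2n}g)$ is an embedding.

An injective immersion on a compact set embeds a neighborhood of that set. On the compact set, every smooth function is therefore a smooth function of the immersion.

**Lemma II.1.** *For an open and dense set of $f$, the map $(y_1,L_fy_1,\dots,L_f^{2n}y_1)$ is an injective immersion on $B$.*

*Proof.* The property is open because $B$ is compact. For density, extend $(f,y_1)$ from a larger ball to the $n$-sphere, apply F4, and cut off the perturbation. We obtain a pair $(f',g)$ having the property on a fixed neighborhood of $B$, with $g-y_1$ small and compactly supported. Push $f'$ forward by the near-identity diffeomorphism $(g,y_2,\dots,y_p,z)$. ∎

## III. On the Set Where Two Outputs Are at Rest

In the original coordinates, write
$$f=X+\omega_1\partial_{y_1}+\omega_2\partial_{y_2},\qquad Xy_1=Xy_2=0 .$$
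The field $X$ and the functions $\omega=(\omega_1,\omega_2)$ can be perturbed independently. Let
$$H=\{x\in B:\omega(x)=0\},\qquad E=\{x\in B:f(x)=0\}\subset H .$$

**Proposition III.1.** *After a perturbation of $f$, there are global coordinates $(y,\zeta)$, a matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_j\ge\lambda+5$, and compactly supported smooth maps $\varphi,b_1,b_2$ such that*
$$L_f\zeta=-\Lambda\zeta+\varphi(y)+\omega_1b_1(x)+\omega_2b_2(x)\qquad\text{on }B.\tag{5}$$

It suffices to obtain, near $H$, the equations
$$X\zeta_j=-\lambda_j\zeta_j+\varphi_j(y),\qquad j=1,\dots,m.\tag{6}$$
Indeed, $r=X\zeta+\Lambda\zeta-\varphi(y)$ then vanishes near $H$. We take $b_i=\partial_{y_i}\zeta+\omega_ir/|\omega|^2$ near $B$, and cut off $b_i$ and $\varphi$. We refer to the $j$th equation as $(6)_j$.

### A. A correction lemma

The next lemma removes the residual of a transport equation while hardly changing the derivative in a second direction.

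**Lemma III.2.** *Let $X,Y$ be smooth vector fields, $\ell\in\mathbb R$, $S_0\subset S$ compact sets, and $r,\tau$ smooth functions. Suppose that $r=0$ near $S_0$ and that*
$$\tau=0,\qquad X\tau\ne0,\qquad r\,Y\tau=0\qquad\text{on }S\setminus S_0 .$$
*Then, for each $\epsilon>0$, there is a compactly supported smooth $u$ with $|Yu|\le\epsilon$ on $\mathbb R^n$ and $r+Xu+\ell u=0$ near $S$.*

*Proof.* Choose a bounded open set $U\supset S_0$ with $r=0$ near $\overline U$, and put $S_1=S\setminus U$. If $S_1$ is empty, take $u=0$. Otherwise, the hypersurface $\Sigma=\{\tau=0,\ X\tau\ne0\}$ contains $S_1$ and is transverse to $X$. Integration along short orbit segments gives, near $S_1$, a solution of
$$Xv+\ell v=-r,\qquad v|_\Sigma=0 .$$
It vanishes near $S_1\cap\overline U$. After shrinking its domain we may therefore assume that $v=0$ at all points of $U$ where it is defined.

On $S_1$ we have $dv=-r\,d\tau/X\tau$, so $v=Yv=0$ there. Hence $|v|+|Yv|\le c\varrho$ near $S_1$, where $\varrho$ is the distance to $S_1$.

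For small $s$, let $\chi_s$ be a smooth cutoff equal to $1$ for $\varrho\le s$ and to $0$ for $\varrho\ge2s$, with $|Y\chi_s|\le c/s$. For a large integer $N$, put
$$u=\frac vN\sum_{k=N+1}^{2N}\chi_{2^{-k}} .$$
At each point at most one of these cutoffs has a nonzero derivative, so $|Yu|\le c\,2^{-N}+2c^2/N$. Finally, $u=v$ near $S_1$, and $u=r=0$ on $U$. ∎

### B. The equilibria

We first obtain (6) near $E$. Perturb $f$ so that $E$ consists of finitely many nondegenerate zeros, interior to $B$ and with distinct outputs. For $e\in E$ let $A=DX(e)$. The subspace $\ker dy_A$ is invariant under $A$, and the restriction of $A$ to it can be perturbed freely. We make this restriction observable from $dy_3$.

Expansion in powers of $1/\ell$ now shows that the covectors $dy_3(A+\ell I)^{-1}$, as $\ell$ varies, have no common nonzero null vector in $\ker dh$. So the determinant of the $m$ covectors
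$$dy_3(A+\lambda_jI)^{-1}\big|_{\ker dh},\qquad j=1,\dots,m,$$
is a nonzero rational function of $(\lambda_1,\dots,\lambda_m)$. Choose the $\lambda_j\ge\lambda+5$ so that, for every $e\in E$, this determinant is nonzero and no $-\lambda_j$ is a finite sum of eigenvalues of $A$, repetitions allowed.

The equations $(X+\lambda_j)\zeta_j^e=y_3-y_3(e)$ can then be solved degree by degree in formal power series at $e$. Borel's lemma gives smooth functions $\zeta^e_j$ whose residuals vanish to infinite order at $e$. By the choice of the $\lambda_j$, the matrix $\partial_z\zeta^e(e)$ is invertible. Changing the sign of $\zeta_1^e$ and of its right-hand side if necessary, we make the determinant positive.

The outputs $h(e)$ are distinct and $GL_m^+(\mathbb R)$ is connected. Hence there is a smooth map $T(y)z+t(y)$, with $T(y)$ always invertible, that has the same 1-jet as $\zeta^e$ at each $e$. Add to it its difference from $\zeta^e$, cut off to a ball of small radius about $e$. This term is $C^1$-small, so F1 gives global coordinates $(y,\zeta)$ with $\zeta=\zeta^e$ near $e$. Choose $\varphi_j$ equal, near each $h(e)$, to the corresponding right-hand side.

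Finally, subtract from $X\zeta_j$ the residual of $(6)_j$, cut off to small balls about the points of $E$. This change of $X$ tends to zero in $C^\infty$ with the radius of the balls. Now (6) holds near $E$.

### C. Proof of Proposition III.1

We change one coordinate at a time. At step $j$ we assume:

- $E$ consists of finitely many nondegenerate zeros, interior to $B$ and with distinct outputs;
- $(6)_i$ holds near $H$ for $i<j$, and near $E$ for $i\ge j$.

The vector field $f$ is determined by the functions $\omega$, $X\eta$ and $X\zeta$. By compactness, our assumptions survive small changes of $\omega$ and $X\eta$. For $i>j$, they also survive adding a small constant to both $X\zeta_i$ and $\varphi_i$, and small changes of $X\zeta_i$ away from $E$.

Let $Y=\partial/\partial\zeta_j$ in the present coordinates. This field stays fixed during step $j$.

*1) The points of $H$ where $X$ is parallel to $Y$.* Put
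$$\mathcal N=\{\lambda_i\zeta_i=\varphi_i(y)\text{ for all }i<j\},\qquad Q=(\omega,\,X\eta,\,X\zeta_{j+1},\dots,X\zeta_m),$$
and $\Gamma=\mathcal N\cap Q^{-1}(0)$. Then
$$\Gamma\cap B=\{x\in H:X(x)\in\mathbb R\,Y(x)\}.$$
Perturb $\omega_1$, without moving $E$, so that $Y\omega_1\ne0$ on $E$. The map $Q$ has $\dim\mathcal N-1$ components. By Sard's theorem, adding a small constant vector to $Q$ makes $\Gamma$ a closed one-dimensional submanifold.

The map $h|_\Gamma$ is immersive at $E$. Indeed, let $v$ be tangent to $\Gamma$ at a point of $E$, with $dh\,v=0$. The equations of $\mathcal N$, and $(6)_i$ for $i>j$, give $d\zeta_i\,v=0$ for all $i\ne j$. So $v$ is a multiple of $Y$, and $d\omega_1\,v=0$ gives $v=0$.

Apply F3 to the part of $\Gamma$ in a ball larger than $B$, and call the perturbed map $h'$. Let $\Psi$ be the near-identity diffeomorphism that satisfies $h\circ\Psi=h'$ and preserves the functions $\lambda_i\zeta_i-\varphi_i(y)$ for $i<j$ and $\zeta_i$ for $i\ge j$. It preserves $\mathcal N$ and is the identity near $E$. Replace $Q$ by $Q\circ\Psi^{-1}$, leaving $X\zeta_1,\dots,X\zeta_j$ unchanged. This replaces $\Gamma$ by $\Psi(\Gamma)$. Hence $h|_\Gamma$ is now an injective immersion on $\Gamma\cap B$.

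*2) Solving near these points.* The residual $r=X\zeta_j+\lambda_j\zeta_j-\varphi_j(y)$ vanishes near $E$. On $\Gamma\cap B$ it is therefore a smooth function of $y$ that can be taken to vanish near $h(E)$. Adding this function to $\varphi_j$, we obtain $r=0$ on $\Gamma\cap B$ as well as near $E$.

Likewise, $\zeta_j=s(y)$ on $\Gamma\cap B$ for some smooth $s$. Put $\tau=\zeta_j-s(y)$. On $(\Gamma\cap B)\setminus E$ the field $X$ is a nonzero multiple of $Y$, so $X\tau\ne0$. Lemma III.2 applies with $\ell=\lambda_j$, $S_0=E$ and $S=\Gamma\cap B$. After adding the resulting $u$ to $\zeta_j$, we have $(6)_j$ near $\Gamma\cap B$.

*3) The rest of $H$.* Define
$$g_k=X^k\omega_1,\qquad Z_k=(Xg_k)\,Y-(Yg_k)\,X,\qquad c_{kl}=Z_k^l\,\omega_2 .$$
Perturb $\omega_1$ so that F2 holds for $X$. Then perturb $\omega_2$ so that F2 holds for $Z_0,\dots,Z_{n-1}$. If the perturbations are small, $(6)_j$ still holds near the compact set $\Gamma_0=\{x\in H:X(x)\in\mathbb R\,Y(x)\}$.

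At a point of $H\setminus\Gamma_0$, the fields $X$ and $Y$ are independent. So there is a unique $k<n$ with
$$g_0=\dots=g_k=0\ne g_{k+1}.$$
Then $Z_k\ne0$, and there is a unique $l<n$ with
$$c_{k0}=\dots=c_{kl}=0\ne c_{k,l+1}.$$
Call $(k,l)$ the type of the point. At the points of this type, the function
$$\tau_{kl}=(Yc_{kl})\,g_k-(Yg_k)\,c_{kl}$$
satisfies $\tau_{kl}=0$, $Y\tau_{kl}=0$ and $X\tau_{kl}=c_{k,l+1}\ne0$.

Order the types lexicographically. The union of $\Gamma_0$ with the points of type at least $(k,l)$ is compact, because it equals
$$\Gamma_0\cup\{x\in H:\ g_0=\dots=g_k=0,\text{ and either }g_{k+1}=0\text{ or }c_{k0}=\dots=c_{kl}=0\}.$$
Apply Lemma III.2 to these sets in decreasing order of type, each time adding the correction to $\zeta_j$. After at most $n^2$ applications, $(6)_j$ holds near $H$.

Choose the corrections in 2) and 3) so that their sum $u$ satisfies $|Yu|\le1/2$. By F1, $(y,\zeta)$ is still a global coordinate system. The other equations in (6) do not involve $\zeta_j$. This completes step $j$, and step $m$ proves the proposition. ∎

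## IV. On the Use of Two Outputs as Clocks

Let $f$ satisfy the conclusions of Lemma II.1 and Proposition III.1. If the observer evaluated $\omega_1b_1+\omega_2b_2$ at its estimate, the dependence on $\hat\zeta$ could destroy contraction. It will instead compute these terms from the measurements, in an averaged sense.

### A. Clocks and remainders

Let $\bar\omega$ be compactly supported and equal to $\omega$ near $B$, and put $\theta=y_A-\bar\omega/K$. For large $K$, F1 shows that $(\theta,\eta,\zeta)$ are global coordinates. Define $f_K$ by
$$L_{f_K}\theta=\omega,\qquad L_{f_K}\eta=L_f\eta,\qquad L_{f_K}\zeta=L_f\zeta .$$
Then $f_K\to f$ as $K\to\infty$. Fix a large $K\ge\lambda+2$ for which $f_K$ retains the property in Lemma II.1. This is our last perturbation.

We shall construct $\Phi$ and $G$ for $f_K$ on $B$. Only the values of $f_K$ near $B$ matter, so we cut off the three right-hand sides above, the first one into $\bar\omega$. We write $f$ for the resulting field and $\omega$ for $\bar\omega$. Then $f$ has compact support, (5) still holds, and
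$$L_f\theta=\omega=K(y_A-\theta)\qquad\text{on }\mathbb R^n.\tag{7}$$

Let $\kappa=(\theta,y)\in\mathbb R^{p+2}$. By (7), the observer can obtain $\kappa$ from a linear filter, so large derivatives with respect to $\kappa$ will be harmless. A *clock* is one of the four functions $s=\pm\theta_i$. Its rate $\dot s=\pm\omega_i$ is a linear function of $\kappa$. On the bounded subset $\{\dot s>0\}$ of $\mathbb R^n$ we put $D=\dot s^{-1}L_f$, so that $Ds=1$.

Functions of $x$ are written in the coordinates $(\theta,\eta,\zeta)$, and $\partial_\zeta$ is taken with $(\theta,\eta)$ fixed. In particular $\partial_\zeta s=0$. For a function $R(\kappa,\zeta)$ of independent variables, $\partial_2R$ is the derivative in $\zeta$. Since $(\theta,\eta)$ is part of $\kappa$, a function of $x$ can be regarded as a function of $(\kappa,\zeta)$, and then $\partial_2=\partial_\zeta$. A smooth function is *tame* if it and its first derivatives are bounded.

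**Definition IV.1.** A smooth map $u:\mathbb R^n\to\mathbb R^m$ is a *remainder* if there are global coordinates $(\theta,\eta,\zeta)$ and a tame $R$ such that
$$L_f\zeta=-\Lambda\zeta+R(\kappa,\zeta)+u(x)\quad\text{on }B,\qquad\sup|\partial_2R|<1.\tag{8}$$
Here $\theta$, $\eta$ and $\Lambda$ are fixed, while $\zeta$ and $R$ may depend on $u$.

**Lemma IV.2.** *Let $u$ be a remainder. For finitely many $\nu$, let $s_\nu$ be a clock, $\pi_\nu$ a smooth 1-periodic function of mean one, and $c_\nu:\mathbb R^n\to\mathbb R^m$ a smooth map with compact support in $\{\dot s_\nu>0\}$. Then, for all small $\delta>0$,*
$$u+\sum_\nu\big(\pi_\nu(s_\nu/\delta)-1\big)c_\nu$$
*is a remainder. Its coordinate $\zeta'$ satisfies $|\partial_\zeta\zeta'-I|\le1/2$.*

*Proof.* Let $\Pi_\nu$ be a periodic primitive of $\pi_\nu-1$, and put
$$\zeta'=\zeta+\Delta,\qquad\Delta=\delta\sum_\nu\Pi_\nu(s_\nu/\delta)\,c_\nu/\dot s_\nu .$$
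Since $\partial_\zeta s_\nu=0$, both $\Delta$ and $\partial_\zeta\Delta$ are $O(\delta)$. By F1, $(\theta,\eta,\zeta')$ are global coordinates. Differentiation gives the identity in (8) for $\zeta'$ and the new map, with the extra term
$$r=\Lambda\Delta+R(\kappa,\zeta)-R(\kappa,\zeta+\Delta)+\delta\sum_\nu\Pi_\nu(s_\nu/\delta)\,L_f(c_\nu/\dot s_\nu).$$
As a function of $x$, it is supported in a fixed compact set and satisfies $\partial_\zeta r=O(\delta)$. Write it in the coordinates $(\theta,\eta,\zeta')$ and add it to $R$. ∎

### B. Reduction to one scalar at a time

**Lemma IV.3.** *There is a remainder given by a finite sum*
$$u=\sum_\nu\chi_\nu(\kappa)\,\beta_\nu(\sigma_\nu),\qquad\sigma_\nu=\sum_{j=0}^{2n}D_\nu^j\big(a_{\nu j}(\kappa)\big).\tag{9}$$
*Here $D_\nu$ belongs to a clock $s_\nu$, and $\beta_\nu:\mathbb R\to\mathbb R^m$ is smooth with compact support. The real functions $\chi_\nu$ and $a_{\nu j}$ are smooth with compact support in a bounded open set $O_\nu\subset\mathbb R^{p+2}$. The closures $\overline O_\nu$ are pairwise disjoint, and $\dot s_\nu>0$ on $\overline O_\nu$.*

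*Proof.* We first obtain (9) without disjointness. On $\kappa(B)$, write $\omega_i=\chi_i^0+\chi_i^++\chi_i^-$. The three terms are compactly supported smooth functions of $\kappa$, with $\sup|\chi_i^0|$ as small as we like and $\operatorname{supp}\chi_i^\pm\subset\{\pm\omega_i>0\}$. In (5), assign $\varphi$ and the terms $\chi_i^0b_i$ to $R$. Their derivative $\partial_2$ is small.

Let $\chi b$ be one of the four other terms, with clock $s$, and let $S=B\cap\kappa^{-1}(\operatorname{supp}\chi)$. Consider
$$J=(\kappa,D\kappa,\dots,D^{2n}\kappa).$$
Since $L_f=\dot sD$ and $\dot s$ is linear in $\kappa$, each $L_f^ky_1$ with $k\le2n$ is a polynomial in $J$. By Lemma II.1, $J$ is an injective immersion on $S$. Hence $b=\mathbf b\circ J$ on $S$ for some smooth $\mathbf b$.

Cut off $J$ outside a neighborhood of $S$. Approximate $\mathbf b$ in $C^1$ by a polynomial map $\mathbf p$, on a ball containing the range of $J$. The term $\chi\cdot(\mathbf b-\mathbf p)\circ J$ is tame with small $\partial_2$, and we assign it to $R$.

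Every polynomial is a linear combination of powers of linear forms. On $S$, a linear form in $J$ is a sum $\sum_jD^j(a_j(\kappa))$ with linear $a_j$. Cut off the $a_j$ outside a neighborhood of $\operatorname{supp}\chi$, and cut off the powers outside a large interval. This gives a remainder of the form (9).

Now take $\nu\ne\nu'$. Let $g(\kappa)$ have compact support in $\{\dot s_\nu>0\}$ and equal $1$ near $\operatorname{supp}\chi_\nu$. Let $\pi,\pi'$ be smooth and 1-periodic, of mean one and with disjoint supports. Lemma IV.2, with the clock $s_\nu$ for both terms, allows us to replace $\chi_\nu$ and $\chi_{\nu'}$ by
$$\pi(s_\nu/\delta)\,\chi_\nu\qquad\text{and}\qquad\big(1-g+g\,\pi'(s_\nu/\delta)\big)\chi_{\nu'} .$$
The new supports are disjoint and lie inside the old ones. Repeat this for every pair, choosing a new $\delta$ each time.

Finally, choose the $O_\nu$ around the supports. Multiply $a_{\nu j}$ by a cutoff supported in $O_\nu$ and equal to $1$ near $\operatorname{supp}\chi_\nu$. This leaves $u$ unchanged. ∎

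Note that $\sigma_\nu$ is smooth on $\mathbb R^n$, with compact support in $\kappa^{-1}(O_\nu)$.

### C. Computing each scalar with a first-order filter

Fix a smooth 1-periodic $\psi$ with $\psi(t)=e^{-t}$ on $[0,\frac12]$, and put $\psi_l=(\frac d{dt}+1)^l\psi$. Fix also a smooth 1-periodic $\pi$ of mean one, supported in $(0,\frac12)+\mathbb Z$. For a new parameter $\delta>0$, define
$$\xi_\nu=\sum_{j=0}^{2n}\sum_{l=0}^j(-\delta)^{-l}\,\psi_l(s_\nu/\delta)\,D_\nu^{j-l}a_{\nu j}.$$
For any function $c$ we have
$$(D_\nu+\delta^{-1})\big[\psi_l(s_\nu/\delta)\,c\big]=\psi_l(s_\nu/\delta)\,D_\nu c+\delta^{-1}\psi_{l+1}(s_\nu/\delta)\,c .$$
So the sum over $l$ telescopes in $(D_\nu+\delta^{-1})\xi_\nu$. After multiplication by $\dot s_\nu$ we get
$$L_f\xi_\nu=-\delta^{-1}\dot s_\nu\,\xi_\nu+\alpha_\nu(\kappa)+r_\nu(x),\tag{10}$$
where
$$\alpha_\nu=-\dot s_\nu\sum_j(-\delta)^{-j-1}\psi_{j+1}(s_\nu/\delta)\,a_{\nu j},\qquad r_\nu=\psi(s_\nu/\delta)\,L_f\sigma_\nu .$$

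On $\operatorname{supp}\pi$ we have $\psi_l=0$ for $l\ge1$. Hence $\xi_\nu=\psi(s_\nu/\delta)\sigma_\nu$ wherever $\pi(s_\nu/\delta)\ne0$. Define the tame functions
$$U_\nu(\kappa,\xi)=\pi(s_\nu/\delta)\,\chi_\nu(\kappa)\,\beta_\nu\big(\xi/\psi(s_\nu/\delta)\big),$$
taken to be zero where $\pi(s_\nu/\delta)=0$. Apply Lemma IV.2 to the terms of (9). For small $\delta$, and with new $\zeta$ and $R$, it gives
$$L_f\zeta=-\Lambda\zeta+R(\kappa,\zeta)+\sum_\nu U_\nu(\kappa,\xi_\nu)\quad\text{on }B,\qquad\sup|\partial_2R|<1.\tag{11}$$

Fix a compactly supported smooth map $\operatorname{sat}:\mathbb C\to\mathbb C$ with $\operatorname{sat}v=v$ for $|v|\le2$. Since $\partial_\zeta s_\nu=0$, and by the last assertion of Lemma IV.2, there is a constant $C$ *independent of $\delta$* such that
$$\sum_\nu\sup|\partial_\zeta r_\nu|\le C,\qquad\operatorname{Lip}(\operatorname{sat})\sum_\nu\sup|\partial_\xi U_\nu|\le C.\tag{12}$$

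The sets $\overline O_\nu$ are compact and disjoint. So there is a tame function $\gamma(\kappa)\ge\gamma_0>0$, independent of $\delta$, with $\gamma=\dot s_\nu$ on $O_\nu$. We now fix $\delta$ so small that (11) holds and
$$\gamma_0/\delta\ge(C+1)^2+\lambda+2.\tag{13}$$

### D. Storing the filter in a tracking error

Write $y_B=y_3+iy_4\in\mathbb C$ and $y_C=(y_5,\dots,y_p)$. We store the $\xi_\nu$ in the error of a filter that tracks $y_B$. A large imaginary gain makes the lag of this filter small without erasing what is stored.

For $\epsilon,\Omega>0$, put
$$\mu=\delta^{-1}+i\Omega,\qquad q=\frac{L_fy_B}{\gamma(\kappa)},\qquad w=y_B+\epsilon\sum_\nu e^{-i\Omega s_\nu}\xi_\nu-\frac q\mu .$$
Here $q$ is a compactly supported function of $x$. Since $\gamma=\dot s_\nu$ on the support of $\xi_\nu$, (10) gives
$$L_fw=-\mu\gamma\,(w-y_B)+\epsilon\sum_\nu e^{-i\Omega s_\nu}(\alpha_\nu+r_\nu)-\frac{L_fq}\mu .\tag{14}$$
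When $\kappa\in O_\nu$, all $\xi_{\nu'}$ with $\nu'\ne\nu$ vanish, and so
$$\xi_\nu=\epsilon^{-1}\operatorname{Re}\big[e^{i\Omega s_\nu}(w-y_B+q/\mu)\big].\tag{15}$$

With $(\theta,y_C,\zeta)$ fixed, the phases $e^{-i\Omega s_\nu}$ are constant. Hence $w-y_B$ and its derivative in $y_B$ are $O(\epsilon)+O(1/\Omega)$, with constants independent of $\epsilon$ and $\Omega$. Fix a small $\epsilon$. Then, for all large $\Omega$, we have $|w-y_B|\le1$, and $(\theta,w,y_C,\zeta)$ are global coordinates by F1.

### E. Proof of Theorem I.1

*The observer.* Let $V$ be a smooth convex function on $\mathbb C=\mathbb R^2$ that vanishes for $|v|\le1$ and has Hessian at least $I$ for $|v|\ge2$. Put
$$M(\kappa,v)=\frac{\gamma_0}\delta\,v+\Big(\mu\gamma(\kappa)-\frac{\gamma_0}\delta\Big)\operatorname{sat}v+k_0\nabla V(v).$$
Then $M=\mu\gamma v$ for $|v|\le1$, and $\partial_\kappa M$ is bounded. Moreover,
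$$\operatorname{sym}\partial_vM\ge(\gamma_0/\delta)\,I .$$
For $|v|\le2$ this holds because multiplication by $i$ is skew-symmetric. For $|v|\ge2$ it holds once $k_0$ is large, depending on $\Omega$.

The observer has state $(\hat\theta,\hat w,\hat y_C,\hat\zeta)$, of dimension $n$. With $\hat\kappa=(\hat\theta,y)$ and $v=\hat w-y_B$, it reads
$$\begin{aligned}
\dot{\hat\theta}&=K(y_A-\hat\theta),\\
\dot{\hat w}&=-M(\hat\kappa,v)+\epsilon\sum_\nu e^{-i\Omega s_\nu}(\alpha_\nu+r_\nu)-\frac{L_fq}\mu,\\
\dot{\hat\zeta}&=-\Lambda\hat\zeta+R(\hat\kappa,\hat\zeta)+\sum_\nu U_\nu\Big(\hat\kappa,\ \epsilon^{-1}\operatorname{Re}\big[e^{i\Omega s_\nu}(\operatorname{sat}v+q/\mu)\big]\Big),\\
\dot{\hat y}_C&=K(y_C-\hat y_C)+L_fy_C .
\end{aligned}\tag{16}$$
Here $s_\nu$ and $\alpha_\nu$ are evaluated at $\hat\kappa$. The functions $r_\nu$, $q$, $L_fq$ and $L_fy_C$ are evaluated at the point with coordinates $(\hat\theta,\eta,\hat\zeta)$, where $\eta$ is taken from the measurement.

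Let $x\in B$ and $y=h(x)$. By (7), (11), (14) and (15), the right-hand side of (16) at $(\theta,w,y_C,\zeta)(x)$ equals $L_f(\theta,w,y_C,\zeta)(x)$.

*Contraction.* In the blocks $\hat\theta$, $(\hat w/\epsilon,\hat\zeta)$, $\hat y_C$, the Jacobian of (16) is lower triangular. Its first and last diagonal blocks are $-KI$.

In the middle block, the terms containing $q$ and $L_fq$ contribute $O(1/(\epsilon\Omega))$ to the derivatives in $\hat\zeta$. Fix $\Omega$ so large that each of these two contributions has norm at most $1$, and then fix $k_0$. By (11), (12) and $\lambda_j\ge\lambda+5$, the quadratic form of this block at a vector $(a,b)$ is at most
$$-\frac{\gamma_0}\delta|a|^2+(2C+1)|a||b|-(\lambda+3)|b|^2\ \le\ -(\lambda+2)\big(|a|^2+|b|^2\big),$$
where the inequality follows from (13).

The off-diagonal blocks are bounded, uniformly in the observer state and in $y\in\mathbb R^p$. This is because $\partial_\kappa M$ is bounded and all other nonlinear functions in (16) are tame. Put
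$$\Phi=\big(N^2\theta,\ Nw/\epsilon,\ y_C,\ N\zeta\big),$$
and let $G$ be (16) in these rescaled variables. The diagonal blocks are unchanged, and the others are divided by $N$ or $N^2$. For large $N$ we obtain (3) with $\lambda+1$ in place of $\lambda$. Identity (2) holds on $B$ for $f_K$, which is arbitrarily close to the vector field we started from.

*Openness.* Let $f'$ be $C^1$-close to $f_K$ on $B$. Let $\chi$ be a cutoff supported in $B$ and equal to $1$ on $\mathcal C$. Then
$$G'(\bar x,y)=G(\bar x,y)+\big(\chi\,L_{f'-f_K}\Phi\big)(\Phi^{-1}(\bar x))$$
satisfies (2) for $f'$, and it satisfies (3). The union of all these $C^1$ neighborhoods is the required set $\mathcal U$. ∎

## V. On Conditions A2 and A3

### A. A generic Heymann lemma

The second open problem of [3] concerns systems that satisfy A2 and have totally geodesic level sets. It asks whether output injection and passage to a single output can produce a system satisfying A2 and A3. Generically and on compact sets this is possible, even without those two hypotheses.

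**Corollary V.1.** *Let $p\ge5$, let $f\in\mathcal U$, and let $F$ and $P$ be given by (4). The system*
$$\dot x=F(x,u),\qquad y_{mod}=y_p,$$
*has the dynamics of (1) on $\mathcal C$ when $u=h(x)$. For every value of the input $u$, it satisfies A2 and A3 on $\mathbb R^n$ with the same metric $P$.*

*Proof.* The first claim is (2). Inequality (3) is A2 with $\rho=0$ and $q=2\lambda$. In the coordinates $\Phi$, geodesics are straight lines and $y_p$ is linear. So A3 holds with $\wp(y,y')=(y-y')^2$. ∎

This does not decide the problem of [3] for an individual system.

### B. An open set of systems for which A2 and A3 are incompatible

**Theorem V.2.** *Let $p\ge1$, $n=p+1$, and $\mathcal C_0=\{|y|\le1,\ |z|\le2\}$. There is a nonempty $C^1$-open set of vector fields for which no $C^3$ metric defined near $\mathcal C_0$ satisfies A2 and makes the level sets of $h$ totally geodesic. In particular, none satisfies both A2 and A3.*

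*Proof.* *1) A necessary condition.* Let $P$ be such a metric for $f=(f_y,f_z)$. Let $T$ be the unit vector field in the direction of $\partial_z$, and put $\alpha=P(T,\cdot)$. The level sets are geodesics, so $\nabla_TT=0$, and therefore $d\alpha(T,\cdot)=0$. With $\xi(y,z)=\int_0^z\sqrt{P_{zz}}\,dz'$, this gives
$$\alpha=d\xi+a(y)\cdot dy,\qquad\partial_z\xi>0,$$
for some function $a$. Put
$$W=\alpha(f)=L_f\xi+a(y)\cdot f_y .$$
By A2, $TW=P(T,\nabla_Tf)=\frac12\mathcal L_fP(T,T)<0$. So $W$ is strictly decreasing in $z$.

*2) The open set.* On $S=\{|y|\le1,\ 1\le z\le2\}$ define
$$k(z)=(z-1)(2-z),\qquad c(z)=\tfrac1p\big(z-1,\dots,(z-1)^p\big),\qquad N^0=k(z)\big(c(z)-2y\big).$$
Then $0\le k\le\frac14$ and $|c|\le1$. Let $f^0$ be a smooth vector field, invariant under the reflection $z\mapsto-z$, with $f^0_y=\partial_zN^0$ and $f_z^0=p+1$ on $S$.

For each $y$, the function $1$ and the components of $f_y^0$ are linearly independent on $[1,2]$. Indeed, suppose $a_0+v\cdot\partial_zN^0=0$. Integration gives $a_0=0$ and then $v\cdot N^0=0$. So $v\cdot c(z)$ is constant, which forces $v=0$.

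For $f$ that is $C^1$-close to $f^0$, let $\mathbf e$ be the column $(1,f_y)$, and put
$$\mu=\mathbf e^\top\Big(\int_1^2\mathbf e\,\mathbf e^\top dz\Big)^{-1}(1,0,\dots,0)^\top,\qquad N=\int_1^z\mu f_y\,dz' .$$
Then $\int_1^2\mu\,dz=1$, and $N$ vanishes at $z=1$ and $z=2$. For $f=f^0$ we have $\mu=1$ and $N=N^0$. For $f$ in a $C^1$ neighborhood of $f^0$ we therefore have, on $S$,
$$\mu>0,\qquad\mu f_z+\operatorname{div}_yN\ge1,\qquad|N-N^0|\le k/4 .$$
The last bound holds because $N-N^0$ vanishes at both ends and has a small derivative in $z$.

*3) The contradiction.* The term $a(y)\cdot f_y$ integrates to zero against $\mu\,dz$. Integrating by parts, first in $z$ and then in $y$, we get
$$\int_S(1-|y|^2)\,\mu W=\int_S\partial_z\xi\,\Big[(1-|y|^2)(\mu f_z+\operatorname{div}_yN)-2y\cdot N\Big].$$
The bracket is at least $1-|y|^2+2k|y|\big(2|y|-\frac54\big)$. The last term is nonnegative for $|y|\ge\frac58$ and exceeds $-\frac18$ otherwise. So the bracket is positive for $|y|<1$, and
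$$\int_S(1-|y|^2)\,\mu(y,z)\,W(y,z)>0 .$$

Apply the same argument to the reflected vector field and metric, for which $W$ becomes $-W(y,-z)$. It gives a positive weight $\mu'$ with $\int_1^2\mu'\,dz=1$ and
$$\int_S(1-|y|^2)\,\mu'(y,z)\,W(y,-z)<0 .$$
These two inequalities contradict the fact that $W$ decreases in $z$. The last assertion follows because A3 implies that the level sets are totally geodesic [3, Section III-C]. ∎

For $p\ge4$ and $\mathcal C\supset\mathcal C_0$, this open set meets the open and dense set $\mathcal U$. Every system in the intersection has a contracting observer on $\mathcal C$, and none has a metric satisfying A2 and A3 near $\mathcal C$.

## VI. Conclusions

When at least four coordinates are measured and the plant stays in a compact set, a generic system has an observer in its own state space that contracts a flat metric at any prescribed rate. Requirements 1–3 are therefore no restriction on a generic system in this setting. The pair A2, A3, which also yields requirement 4, is a restriction, already when a single coordinate is unmeasured.

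The construction uses rapid oscillations and widely separated gains. It gives no useful bound on the distortion of $\Phi$ or on the sensitivity to noise, and no test of whether a given vector field belongs to $\mathcal U$. We leave two problems open.

1. *What is the least number of measured coordinates for which Theorem I.1 holds in every dimension?* Our proof uses two as clocks and two for storage, and says nothing about $p\le3$.
2. *Does a similar result hold for a generic nonlinear output map, whose components need not be global coordinates?*
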